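# Is Homophily a Necessity on a Given Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) can classify nodes well under "good" heterophily. The standard explanation assumes that the labels around each node are drawn independently from a distribution fixed by that node's label. Neighborhoods overlap, however, so a given graph may not allow this. We ask when it does, and how much a GCN can then gain. The answer depends on short cycles. On a connected graph with one triangle, the assumption forces all nodes to have the same neighborhood distribution. In contrast, every graph of maximum degree $d$ and girth $g\ge5$ carries a random heterophilous labeling that satisfies the assumption exactly. At nodes of degree $d$, convolution then multiplies the ratio of signal to feature noise by $4\cos^2(\pi/\lceil g/2\rceil)-o(1)$ as $d\to\infty$. This constant is optimal for $g\le 8$, for $g=11,12$, and as $g\to\infty$. Seven is therefore the smallest girth that guarantees a constant-factor benefit.

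## 1 Introduction

Graph neural networks were long thought to need homophily, the tendency of adjacent nodes to share a label [1]. Ma, Liu, Shah and Tang [2] showed that a GCN can succeed without it, provided that different classes have distinguishable neighborhoods. Their analysis rests on their Assumption (4): given the label $c$ of a node, the labels of its neighbors are independent samples from a distribution $\mathcal D_c$. This assumption is imposed at all nodes at once, although each label belongs to many neighborhoods.

**Present work.** We ask whether these requirements are compatible on a given graph. Consider two classes, where each neighbor agrees with the center with probability $h$, and let $i,j,k$ form a triangle. The assumption at $j$ says that $j$ and $k$ agree with probability $h$. The assumption at $i$ says that they agree with probability $h^2+(1-h)^2$. Hence $h=1$ or $h=1/2$, so the graph is either perfectly homophilous or uninformative.

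On a tree there is no conflict, since labels can be broadcast from a root. One might imitate this broadcast locally on graphs without short cycles. That approach stops at the Kesten–Stigum bound, which for large degrees is where convolution only begins to help (Section 5). We give a different construction that passes this bound.

**Our contributions.** (1) We show that triangles and expansion limit the neighborhood distributions that a graph can carry. (2) We construct labelings that satisfy Assumption (4) exactly on every graph of given degree and girth. They match our upper bounds at the girths listed above. (3) We give an explicit one-round construction for the two-class model of [2].

## 2 Preliminaries

Unless stated otherwise, graphs are finite, simple, undirected and connected, with at least one edge. We write $\mathbf A$ for the adjacency matrix and $\mathcal N(i)$ for the neighbors of $i$, excluding $i$. The girth is the length of a shortest cycle.

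### 2.1 Neighborhood Patterns

A *pattern* is a stochastic matrix $P$ on a finite label set. Its row $c$ is $\mathcal D_c$.

**Definition 1 (Realization).** A graph *realizes* $P$ if it has a random labeling $(y_i)$, using each label with positive probability, such that for every node $i$, given $y_i$, the labels $y_j$, $j\in\mathcal N(i)$, are independent with law $\mathcal D_{y_i}$.

Let $\eta_i$ be the law of $y_i$. Reading an edge $ij$ from both ends gives
$$\eta_i(a)P(a,b)=\eta_j(b)P(b,a).\tag{1}$$
Summing over oriented edges shows that $P$ is reversible with respect to the degree-weighted average $\eta$ of the $\eta_i$. Thus its eigenvalues are real. The expected homophily ratio is $h=\sum_c\eta(c)P(c,c)$.

### 2.2 The Gain of a GCN Operation

Suppose that the feature $x_i$ is a class mean $\mu(y_i)$ plus independent noise. At a node of degree $d$, the GCN operation $\mathbf h_i=\frac1d\sum_{j\in\mathcal N(i)}x_j$ replaces the class means by $P\mu$ and divides the variance of the feature noise by $d$. If $P\mu=\lambda\mu$, squared distances between class means, relative to this variance, are multiplied by $d\lambda^2$.

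**Definition 2 (Gain).** Let $\lambda(P)$ be the largest modulus of an eigenvalue of $P$ other than $\pm1$, or zero if there is none. The *gain* of $P$ at degree $d$ is $d\lambda(P)^2$. The *guaranteed gain* is
$$\Gamma(d,g)=\inf_{\mathcal G}\ \sup_{P\text{ realized by }\mathcal G}d\lambda(P)^2,$$
where $\mathcal G$ ranges over graphs of maximum degree at most $d$ and girth at least $g$.

An eigenvector $f$ for $\pm1$ satisfies $f(y_j)=\pm f(y_i)$ on every edge. It is constant on the graph or only records a bipartition, which is why we exclude it. For the two-class model of [2], with intra-class and inter-class edge probabilities $p$ and $q$, we have $\lambda=(p-q)/(p+q)$. A gain above one is then exactly the condition $d>(p+q)^2/(p-q)^2$ of their Theorem 2.

## 3 Good Heterophily on a Given Graph

### 3.1 When does the graph rule out good heterophily?

The triangle example extends to any number of classes.

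**Theorem 1.** *If a graph containing a triangle realizes $P$, then $P^2=P$, and almost surely $\mathcal D_{y_i}$ is the same for all nodes $i$. In particular, the gain is zero. If the distributions $\mathcal D_c$ are pairwise distinct, then $h=1$.*

Expansion is a second obstacle.

**Theorem 2.** *Let $\mathcal G$ be $d$-regular with $d\ge2$, and suppose that all eigenvalues of $\mathbf A$ other than $\pm d$ lie in $[-\theta,\theta]$. Every pattern realized by $\mathcal G$ satisfies*
$$\lambda(P)\le\frac{1+\theta}{d-1}.$$

Appendix A proves both theorems.

**Observation 1 (Degree and gain).** For a fixed pattern, the gain grows linearly with the degree. On expanders with $\theta=O(\sqrt d)$, the realizable patterns weaken at the same rate, and the gain stays bounded.

### 3.2 When is good heterophily always available?

The following is our main result.

**Theorem 3.** *Fix an integer $r\ge1$ and $\epsilon>0$. There are $C$ and $d_0$ such that, for every $d\ge d_0$, some pattern $P$ with $C$ labels and positive entries has the following properties.*

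1. *Every graph of maximum degree at most $d$ and girth at least $2r+3$ realizes $P$.*
2. *Its homophily ratio is at most $\epsilon$.*
3. *It has an eigenvalue $\lambda\le-\big(2\cos\frac{\pi}{r+2}-\epsilon\big)/\sqrt d$.*

**Labeling strategy.** A label consists of $r+1$ digits, written in successive rounds. The first digits are independent given a weak random bias shared by all nodes. Each node then inspects its neighbors and writes a substitute for that bias as its next digit.

The substitute has two properties. It has the same joint law with the neighborhood as the true bias, so the neighbors' digits are independent given the substitute. It is also independent of the true bias given the earlier digits on any one incident edge, so that bias does not spread into the new digits. Each round removes one shared bias in this way, and couples digit $k$ of a node to digit $k-1$ of its neighbors. These couplings form a path on $r+1$ vertices, whose extreme eigenvalues are $\pm2\cos\frac\pi{r+2}$. Appendix B gives the proof.

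**Corollary 1.** *For every $g\ge3$,*
$$4\cos^2\frac{\pi}{\lceil g/2\rceil}\le\liminf_{d\to\infty}\Gamma(d,g)\le\limsup_{d\to\infty}\Gamma(d,g)\le4.$$
*The lower bound is the limit in the following cases.*

| Girth bound $g$ | 3, 4 | 5, 6 | 7, 8 | 11, 12 |
|---|---|---|---|---|
| $\lim_{d\to\infty}\Gamma(d,g)$ | 0 | 1 | 2 | 3 |

The gain counts feature noise only. The benefit survives when fluctuations of the neighbors' labels are counted too.

**Corollary 2.** *For $r\ge2$, the pattern in Theorem 3 and class means $\mu$ can be chosen so that the following holds for large $d$. With conditionally independent features $x_i\sim N(\mu(y_i),1)$, at every node of degree $d$ the best classifier based on $\mathbf h_i$ is strictly more accurate than the best classifier based on $x_i$.*

Appendix C proves both corollaries.

**Observation 2 (Girth seven).** For large degrees, girth at least seven always permits a heterophilous task that obeys Assumption (4) and on which convolution helps by a constant factor. Girth six does not suffice. The number of classes can also be modest: at girth nine, 16 asymptotically balanced classes give a gain above $1.18$ (Appendix B.4).

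## 4 Revisiting the Two-Class Model

Ma et al. illustrate their theory with two symmetric classes at $h=0.9$ and $h=0.1$, so that $\lambda=2h-1=\pm0.8$. By Theorem 1, neither pattern is realized by a graph with a triangle. By Theorem 2, neither is realized by a Ramanujan graph ($\theta=2\sqrt{d-1}$) of degree at least 10. Weaker two-class patterns need only girth five.

**Theorem 4.** *Let $d$ be sufficiently large and $|\lambda|\le0.57/\sqrt d$. Every graph of maximum degree at most $d$ and girth at least five realizes the pattern $P(a,b)=(1+\lambda ab)/2$ on $\{\pm1\}$.*

Appendix D gives the construction. The order $d^{-1/2}$ is optimal by Corollary 1. The girth is optimal as well, because Theorem 2 gives $\lambda(P)\le1/(d-1)$ on $K_{d,d}$.

## 5 Related Work

Following [2], Wang et al. [3] quantify the gain of convolution in multi-class block models, and Baranwal [4] studies depth in sparse block models. These models generate the edges from the labels, so our question does not arise for them. Gatterbauer [5] shows that labeling a given graph with prescribed average class affinities is NP-hard.

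The closest results concern Markov chains indexed by the $d$-regular tree. Backhausz and Szegedy [6] study processes that can be approximated on large-girth or random regular graphs. Backhausz, Bordenave and Szegedy [7] give sufficient conditions for approximation on random regular graphs. A chain generated locally, as a factor of i.i.d., must obey the Kesten–Stigum bound $(d-1)\lambda^2\le1$ [8, 9]. For the Ising chain, Nam, Sly and Zhang [10] came within a constant factor of this bound, and a recent preprint [11] attains it. This route gives approximate realizations at sufficiently large girth, with gain at most $d/(d-1)$. Theorem 3 asks for the Markov law only on each neighborhood. It is exact, has an explicit girth, and gives gains approaching four.

Several of our tools have precedents. The path eigenvector appears in the high-girth MaxCut vectors of Thompson, Parekh and Marwaha [12], which build on Gaussian waves [13] and optimize edge correlations only. Theorem 2 is a moment argument of the kind used in local-statistics relaxations [14]. Lemma 2 below is a standard Markov property of local dynamics on trees (compare [15]). The substitutes are reminiscent of knockoffs [16], and Lemma 1 uses the usual $2\times2$ moves for contingency tables [17]. Theorem 4 follows the draw-and-revise format of [18, 19], with a new rule that makes the edges at each node exactly independent.

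## 6 Conclusion

The independent-neighbor model of good heterophily constrains the graph as well as the labels. With a triangle, distinct neighborhood distributions do require homophily. From girth seven on, a useful heterophilous labeling always exists at large degree. No girth guarantees an asymptotic gain above four. Appendix E describes what remains open.

## A Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Every neighbor of $i$ has label law $\eta_iP$. Hence nodes joined by a walk of even length have the same law. The graph is connected and not bipartite, so all $\eta_i$ equal $\eta$, which has full support. On a triangle $ijk$, compute the law of $(y_j,y_k)$ first from $j$ and then from $i$:
$$\eta(a)P(a,b)=\sum_c\eta(c)P(c,a)P(c,b)=\eta(a)P^2(a,b).$$
Thus $P=P^2$. The relation $P(a,b)>0$ is now symmetric and transitive, so $P$ is block diagonal with positive blocks. Each row is the unique stationary law of its block. Adjacent labels lie in the same block, and by connectivity all labels do. If the rows are distinct, every block is a single label. ∎

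**Proof of Theorem 2.** Let $Pf=\lambda f$ with $|\lambda|<1$ and $\sum_c\eta(c)f(c)^2=1$. Put $z_i=f(y_i)$, and let $n$ be the number of nodes. Definition 1 gives
$$\mathbb E\,z^\top z=n,\qquad \mathbb E\,z^\top\mathbf Az=nd\lambda,\qquad \mathbb E\|\mathbf Az\|^2=nd\big(1+(d-1)\lambda^2\big).$$
The matrix $(\mathbf A-d\mathbf I)(\mathbf A-\theta\mathbf I)$ is positive semidefinite. Its expected quadratic form at $z$ is
$$nd(1-\lambda)\big(1+\theta-(d-1)\lambda\big).$$
Therefore $\lambda\le(1+\theta)/(d-1)$. Replacing $\mathbf A$ by $-\mathbf A$ gives the same bound for $-\lambda$. ∎

## B Proof of Theorem 3

### B.1 Substituting the mean of a Gaussian

Let $\varphi_u$ be the density of $N(0,u)$, let $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function. Consider a finite set $\mathcal A\subset\mathbb R$ with a positive probability vector $\rho$ of mean zero and variance $v>0$. Call $(\mathcal A,\rho)$ *admissible* if there are continuous, strictly positive functions $F_{st}=F_{ts}$ on $\mathbb R$, for $s,t\in\mathcal A$, with
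$$\sum_tF_{st}(x)=\rho_s\varphi(x-s),\qquad\int F_{st}=\rho_s\rho_t,\qquad\int xF_{st}=(s+t)\rho_s\rho_t.\tag{2}$$
In words, two independent draws from $\rho$ each serve as the mean of the same Gaussian observation.

**Lemma 1.** *For each $u\in(0,1)$, there are admissible pairs with $v$ arbitrarily close to $u$ and $\max_s\rho_s$ arbitrarily small.*

**Proof.** Let $R$ be a large integer. Put $\delta=R^{-2}$, $\mathcal A=\delta\mathbb Z\cap[-R,R]$, and $m_t=(1-e^{-R^3})\delta\varphi_u(t)$ for $t\in\delta\mathbb Z$. Call a quantity *negligible* if it is $O(e^{-cR^2})$ for some $c=c(u)>0$, uniformly in $s,t\in\mathcal A$.

We have $\varphi_u(t)\varphi_{1-u}(z-t)=\varphi(z)\varphi_{u(1-u)}(t-uz)$. Poisson summation gives $\delta\sum_{t\in\delta\mathbb Z}\varphi_{u(1-u)}(t-uz)=1+O(e^{-cR^4})$, uniformly in $z$. Hence
$$\varphi(z)=\sum_{t\in\mathcal A}m_t\varphi_{1-u}(z-t)+J(z)+L(z),\qquad J(z)=\sum_{t\in\delta\mathbb Z\setminus\mathcal A}m_t\varphi_{1-u}(z-t),$$
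where $L$ is continuous and $0\le L\le2e^{-R^3}\varphi$. Also $\int J\le e^{-R^2/(2u)}$.

Set $W=\sum_{t\in\mathcal A}m_t\le1$ and $\rho_t=m_t/W$. Then $1-W$ is negligible and $\min\rho\ge e^{-O(R^2)}$. The vector $\rho$ is symmetric, its variance tends to $u$, and $\max\rho\to0$.

*An approximate solution.* With $\bar J(x)=\sum_t\rho_tJ(x-t)$, define
$$F^0_{st}(x)=\rho_s\rho_t\left[W\varphi_{1-u}(x-s-t)+\frac{J(x-s)J(x-t)}{\bar J(x)}\right]+\mathbf 1_{s=t}\,\rho_sL(x-s).$$
These functions are symmetric in $s,t$ and satisfy the first identity in (2) exactly.

For $s'\in\mathcal A$ we have $\bar J(x)\ge\rho_{s'}J(x-s')$. Cauchy–Schwarz over the Gaussian components of $J$ then gives
$$\int\frac{J(x-s)^2}{\bar J(x)}\,dx\le\frac{\int J}{\rho_{s'}}\,e^{(s-s')^2/(1-u)}.$$
Let $\beta=(1-u)/2$, and choose $s'$ with $|s'|\le(1-\beta)R$ and $|s-s'|\le\beta R+\delta$. The logarithm of the right side is at most
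$$\left(-\frac{\beta(2-\beta)}{2u}+\frac{\beta^2}{1-u}\right)R^2+O(\log R)\le-\frac\beta4R^2+O(\log R).$$
By Cauchy–Schwarz again, $J(x-s)J(x-t)/\bar J(x)$ has negligible integral. Its first absolute moment is negligible too, since on $|x|>R^2$ it is at most $\varphi(x-s)/\rho_t$. It follows that
$$E^0_{st}=\int F^0_{st}-\rho_s\rho_t,\qquad E^1_{st}=\int xF^0_{st}-(s+t)\rho_s\rho_t$$
are negligible multiples of $\rho_s\rho_t$. Both matrices are symmetric, and their row sums vanish by the first identity in (2).

*An exact solution.* For $n=0,1$, put $\bar E^n_{st}=\sum_{s'\le s,\,t'\le t}E^n_{s't'}$. This vanishes when either index is $R$ or $-R-\delta$. If $s\ge0$, we may replace the range $s'\le s$ by $s'>s$ at the cost of a sign, and likewise for $t$. Since $\rho_s$ decreases in $|s|$ and $|\mathcal A|=O(R^3)$, each $\bar E^n_{st}$ is again a negligible multiple of $\rho_s\rho_t$.

Fix continuous functions $\chi_0,\chi_1$ supported in $[-1,1]$, with $\chi_0$ even, $\chi_1$ odd and $\int\chi_0=\int x\chi_1=1$. The function
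$$\psi_{st}(x)=\bar E^0_{st}\,\chi_0(x-s-t)+\big(\bar E^1_{st}-(s+t)\bar E^0_{st}\big)\chi_1(x-s-t)$$
has integral $\bar E^0_{st}$ and first moment $\bar E^1_{st}$. Set
$$F_{st}=F^0_{st}-\big(\psi_{st}-\psi_{s-\delta,t}-\psi_{s,t-\delta}+\psi_{s-\delta,t-\delta}\big).$$
The correction removes both errors and telescopes to zero when summed over $t$. Thus (2) holds. Adjacent weights have bounded ratio, so the correction is a negligible multiple of $\rho_s\rho_t$. It is supported where $|x-s-t|\le2$, and there $F^0_{st}\ge c\rho_s\rho_t$. Hence $F_{st}>0$ for large $R$. ∎

### B.2 The labeling procedure

Fix $r$ and an admissible pair. Asymptotic notation now refers to $d\to\infty$. Put $\alpha=(vd)^{-1/2}$, and write $\rho(a)=\prod_l\rho_{a_l}$ for a string $a$ over $\mathcal A$. We first work on the infinite $d$-regular tree.

The nodes share a seed $\omega=(\xi_1,\dots,\xi_r)$. To generate it, put $\xi_{r+1}=0$ and, for $k=r,\dots,1$, draw $\xi_k=t$ with probability $\rho_t(1+\alpha t\xi_{k+1})$. Write $\xi_{>k}=(\xi_{k+1},\dots,\xi_{r+1})$.

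In round $k$, node $i$ writes a digit $z_i^k\in\mathcal A$ using fresh private randomness. Its *history* is $y_i^k=(z_i^0,\dots,z_i^k)$, and $Y_i^k$ lists the histories of $i$ and its neighbors. Histories with index $-1$ are empty, and digits with index $-1$ are zero.

- In round $0$, it draws $z_i^0=t$ with probability $\rho_t(1+\alpha t\xi_1)$.
- In round $k\in\{1,\dots,r\}$, it draws $z_i^k$ from a positive kernel $K_k(\cdot\mid\omega,Y_i^{k-1})$. This kernel is the same at all nodes and is symmetric in the neighbors.

The final label is $y_i^r$. By symmetry, the neighbors' histories are exchangeable given $\omega$ and the history of $i$.

**Lemma 2.** *Given $\omega$, $Y_i^{k-1}$ and $z_i^k$, the digits $z_j^k$, $j\in\mathcal N(i)$, are independent, with laws $\mathbb P(z_j^k\in\cdot\mid\omega,y_j^{k-1},y_i^{k-1})$.*

**Proof.** Fix $\omega$. Deleting $i$ leaves one branch for each neighbor $j$. Through round $k$, a branch is determined by its private randomness and $y_i^{k-1}$. Consider the event that $y_i^k=(a,t)$ and $y_j^{k-1}=b_j$ for all $j$. By induction on the rounds, it is the intersection of the following events: node $i$, supplied with the histories $b_j$, produces $(a,t)$; and each branch $j$, supplied with $a$, produces $b_j$. These involve disjoint sets of private randomness. The branches therefore remain independent, and the conditional law of $z_j^k$ depends only on $(\omega,a,b_j)$. ∎

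We say that positive random variables are *bounded below in probability* if their reciprocals are tight as $d\to\infty$.

**Proposition 1.** *For large $d$, the kernels can be chosen so that the following hold for $k=0,\dots,r$.*

**(I$_k$)** *Given $\xi_{>k}$ and $y_i^k$, the histories $y_j^k$, $j\in\mathcal N(i)$, are i.i.d.*

**(II$_k$)** *For adjacent $i,j$, the probability $\mathbb P(z_i^k=t\mid\omega,y_i^{k-1}=a,y_j^{k-1}=b)$ depends on $\omega$ only through $\xi_{>k}$. It equals*
$$\rho_t\big(1+\alpha t(\xi_{k+1}+a_{k-1}+b_{k-1})+O(\alpha^2)\big).$$

**(III$_k$)** *$\min_w\mathbb P(\omega=w\mid Y_i^k)$ is bounded below in probability.*

### B.3 Proof of Proposition 1

We use one elementary fact twice. Suppose that $O(d)$ independent digits have laws $q_j$, and that other laws $q_j'$ satisfy $q_j'/q_j=1+O(\alpha)$. Each log-likelihood ratio has size $O(\alpha)$ and mean $O(\alpha^2)$. Their sum therefore has bounded mean and variance.

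This gives (III$_0$), while (I$_0$) and (II$_0$) are immediate. Assume that all three statements hold for the rounds before $k$.

**Step 1: The law of an edge.** By Lemma 2, the two digits written on an edge in one round are independent given $\omega$ and the earlier digits on that edge. Multiplying the expansions in (II) shows that $\mathbb P(\omega,y_i^{k-1}=a,y_j^{k-1}=b)$ equals
$$\rho(\omega)\rho(a)\rho(b)\Big[1+\alpha\sum_{l=1}^r\xi_l\xi_{l+1}+\alpha\sum_{l=0}^{k-1}(a_l+b_l)(\xi_{l+1}+a_{l-1}+b_{l-1})+O(\alpha^2)\Big].\tag{3}$$

Through Step 4, condition on a value of $\xi_{>k}$ and on $y_i^{k-1}=a$, and let $w$ range over the compatible seeds. There are boundedly many such cases. By (3), each case and each compatible seed has probability bounded away from zero. Let $B=(B_1,\dots,B_d)$ be the neighbors' histories after round $k-1$.

Summing (3) over $\xi_1,\dots,\xi_{k-1}$ removes every first-order term that contains one of them, since $\rho$ has mean zero. We obtain
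$$q(t\mid b):=\mathbb P(\xi_k=t\mid B_1=b)=\rho_t\big(1+\alpha t(\xi_{k+1}+a_{k-1}+b_{k-1})+O(\alpha^2)\big),\tag{4}$$
$$\mathbb P(B_1=b\mid\xi_k=s)=\rho(b)\big(1+\alpha(sb_{k-1}+\ell_a(b))+O(\alpha^2)\big),\tag{5}$$
where
$$\ell_a(b)=\sum_{l=1}^{k-1}(b_lb_{l-1}+a_lb_{l-1}+a_{l-1}b_l).$$

Define the normalized histogram $H$ and the statistic $S$ by
$$H_b=\frac1{\sqrt d}\sum_j\big(\mathbf 1_{B_j=b}-\rho(b)\big),\qquad S=\alpha\sum_jB_{j,k-1}-a_{k-2}.$$
Here $S$ is a fixed affine function of $H$. By (I$_{k-1}$), (5) and the central limit theorem, $H$ is bounded in $L^2$ and converges in law to a finite Gaussian mixture. This mixture has a density on the hyperplane $\sum_bH_b=0$. The $L^2$ bound also holds given any compatible seed.

**Step 2: A kernel that preserves the posterior.** Let $Q_s(B)=\mathbb P(\xi_k=s\mid B)$. The $O(\alpha^2)$ term in (5) has mean zero under $\rho$. Taking logarithms and using (I$_{k-1}$), we find, uniformly for $H$ in bounded sets,
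$$\log\frac{\mathbb P(B\mid\xi_k=s)}{\prod_j\rho(B_j)}=\alpha\sum_j\big(sB_{j,k-1}+\ell_a(B_j)\big)-\frac1{2v}\mathbb E_{b\sim\rho}\big(sb_{k-1}+\ell_a(b)\big)^2+o(1).$$
Since $\mathbb E_{b\sim\rho}[b_{k-1}\ell_a(b)]=va_{k-2}$, the part that depends on $s$ is $sS-s^2/2+o(1)$. Thus $Q_s(B)$ is proportional to $(1+o(1))\rho_s\varphi(S-s)$.

The kernel $K^\infty(t\mid s,x)=F_{st}(x)/(\rho_s\varphi(x-s))$ is reversible for the weights $\rho_s\varphi(x-s)$. Apply the Metropolis–Hastings correction: for $t\ne s$, put
$$K^\circ(t\mid s,B)=\min\Big\{K^\infty(t\mid s,S),\ \frac{Q_t(B)}{Q_s(B)}K^\infty(s\mid t,S)\Big\},$$
and place the remaining mass at $s$. This positive kernel preserves $Q(B)$ exactly. Uniformly for $H$ in bounded sets, it equals $K^\infty(t\mid s,S)+o(1)$ and is bounded away from zero.

**Step 3: Its error on one edge.** Put $U_t=K^\circ(t\mid\xi_k,B)$. We claim that, given any seed $\omega=w$,
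$$\mathbb E[U_t\mid w]\to\rho_t,\qquad\operatorname{Cov}(U_t,H_b\mid w)\to\frac{t\rho_t\,b_{k-1}\rho(b)}{\sqrt v}.\tag{6}$$
Write $s$ for the value of $\xi_k$ in $w$. Because $H$ is bounded in $L^2$, we may replace $U_t$ by $\widetilde U_t=K^\infty(t\mid s,S)$.

Let $B^-$ be $B$ with the last digit of each history removed. Split $H=H'+H''$, where $H'=\mathbb E[H\mid w,B^-]$. By Lemma 2 and (II$_{k-1}$), given $(w,B^-)$ the last digits are independent, with laws
$$\rho_t\big(1+\alpha t(s+a_{k-2}+B_{j,k-2})+O(\alpha^2)\big).$$
The empirical law of the shortened histories tends to the product law $\rho$ in probability. By the central limit theorem for bounded independent summands, the conditional law of $(S,H''_b)$ therefore tends in probability to a fixed Gaussian law. In this limit,
$$\mathbb ES=s,\qquad\operatorname{Var}S=1,\qquad\mathbb EH''_b=0,\qquad\operatorname{Cov}(S,H''_b)=b_{k-1}\rho(b)/\sqrt v.$$
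By (2), $\mathbb E[\widetilde U_t\mid w,B^-]\to\rho_s^{-1}\int F_{st}=\rho_t$ in probability, and hence in $L^2$. This proves the first limit in (6) and shows that $\operatorname{Cov}(\widetilde U_t,H'_b\mid w)\to0$.

The conditional second moments of $H''_b$ are bounded. So $\mathbb E[\widetilde U_tH''_b\mid w]$ converges to its Gaussian value, which by linear regression on $S$ is
$$\frac{b_{k-1}\rho(b)}{\sqrt v}\cdot\frac1{\rho_s}\int(x-s)F_{st}(x)\,dx=\frac{b_{k-1}\rho(b)}{\sqrt v}\,t\rho_t.$$
This proves (6).

Exchangeability gives $\operatorname{Cov}(U_t,H_b\mid w)=\sqrt d\operatorname{Cov}(U_t,\mathbf 1_{B_1=b}\mid w)$. Also $\mathbb P(B_1=b\mid w)=\rho(b)+O(\alpha)$ by (3). Hence
$$\mathbb E[U_t\mid w,B_1=b]=\mathbb E[U_t\mid w]+\alpha t\rho_tb_{k-1}+o(\alpha).$$
To first order, this depends on $b$ in the same way as (4). Consequently the error
$$e_{w,t}(b)=\mathbb P(\omega=w,B_1=b)\big(q(t\mid b)-\mathbb E[U_t\mid w,B_1=b]\big)$$
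and its total $\bar e_{w,t}=\sum_be_{w,t}(b)$ satisfy
$$\bar e_{w,t}=o(1),\qquad\sqrt d\,\big(e_{w,t}(b)-\rho(b)\bar e_{w,t}\big)=o(1).\tag{7}$$
We have $\sum_te_{w,t}=0$. We also have $\sum_we_{w,t}=0$, because $K^\circ$ preserves $Q(B)$.

**Step 4: Removing the error.** By tightness of $H$ and (III$_{k-1}$), there is a constant $M$ for which the event
$$\mathcal T=\big\{|H|\le M,\ \min_w\mathbb P(\omega=w\mid B)\ge1/M\big\}$$
has probability at least $1/2$ for large $d$. This event is symmetric in the neighbors.

Let $V$ consist of the constant $1$ and all but one coordinate of $H$. The limit of these coordinates of $H$ has a density. By compactness of the unit sphere, there is $c>0$ such that $\mathbb P(|x^\top V|\le c)\le1/4$ for all unit vectors $x$ and all large $d$. Therefore
$$\Sigma=\mathbb E[\mathbf 1_{\mathcal T}VV^\top]\succeq(c^2/4)\mathbf I.$$

Let $\zeta_{w,t}$ list the quantities in (7), indexed like $V$, and set
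$$\Delta_{w,t}(B)=\mathbf 1_{\mathcal T}\,V^\top\Sigma^{-1}\zeta_{w,t}.$$
Then $\sup|\Delta_{w,t}|=o(1)$, and $\sum_t\Delta_{w,t}=\sum_w\Delta_{w,t}=0$ by linearity. The moments $\mathbb E\Delta_{w,t}$ and $\mathbb E[\Delta_{w,t}H_b]$ equal the quantities in (7). This includes the omitted coordinate, since both sides sum to zero over $b$. By exchangeability,
$$\mathbb E[\Delta_{w,t}\mathbf 1_{B_1=b}]=\rho(b)\,\mathbb E\Delta_{w,t}+d^{-1/2}\,\mathbb E[\Delta_{w,t}H_b]=e_{w,t}(b).$$

Now define
$$K_k(t\mid w,(a,B))=K^\circ(t\mid w_k,B)+\frac{\Delta_{w,t}(B)}{\mathbb P(\omega=w\mid B)}.$$
For large $d$ this is a probability kernel, symmetric in the neighbors, with $K_k\ge K^\circ/2$. The properties of $K^\circ$ and $\Delta$ give two exact identities:
$$\mathbb P(z_i^k=t\mid B)=\mathbb P(\xi_k=t\mid B),\qquad\mathbb P(z_i^k=t\mid\omega,B_1=b)=q(t\mid b).\tag{8}$$

**Step 5: Closing the induction.** We now drop the conditioning. The second identity in (8), together with (4), is (II$_k$).

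The first identity says that $(\xi_{>k},z_i^k,Y_i^{k-1})$ has the same law as $(\xi_{>k},\xi_k,Y_i^{k-1})$. By (I$_{k-1}$), the histories $y_j^{k-1}$ are therefore i.i.d. given $\xi_{>k}$ and $y_i^k$. By Lemma 2 and (II$_k$), they are extended independently, by a common rule that depends only on $\xi_{>k}$, $y_i^{k-1}$ and $y_j^{k-1}$. This proves (I$_k$).

For (III$_k$), compare the posterior weight of any seed $w$ with that of the true seed. By Lemma 2, their ratio is a product of three factors.

- Their posterior ratio given $Y_i^{k-1}$ is bounded below in probability by (III$_{k-1}$).
- The ratio of their values of $K_k$ is bounded below in probability, since $K_k\ge K^\circ/2$ for every seed and $H$ is tight.
- The likelihood ratio of the neighbors' new digits is bounded below in probability by (II$_k$) and the fact stated before Step 1.

Finally, the posterior weight of the true seed is below $c$ with probability at most $c|\mathcal A|^r$, for every $c>0$. This proves (III$_k$) and the proposition. ∎

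### B.4 Completing the proof

Since $\xi_{>r}$ is constant, (I$_r$) says that the final labels realize a pattern $P$ on $\mathcal A^{r+1}$.

Let $\mathcal G$ have maximum degree at most $d$ and girth at least $2r+3$. Attach infinite trees to make it $d$-regular, and run the same procedure. The labels of $i$ and its neighbors are computed using only edges with an endpoint within distance $r$ of $i$. These edges form a tree, since otherwise there would be a cycle of length at most $2r+2$. The labels thus have the same joint law as on the regular tree. Discarding the added nodes preserves Definition 1, so $\mathcal G$ realizes $P$.

Expansion (3) also holds with $k=r+1$, and gives
$$P(a,b)=\rho(b)\Big(1+\alpha\sum_{l=1}^r(b_lb_{l-1}+a_lb_{l-1}+a_{l-1}b_l)+O(\alpha^2)\Big).$$
In particular, $P$ is positive, $\eta(a)\to\rho(a)$, and $h\to(\sum_s\rho_s^2)^{r+1}\le\max_s\rho_s$.

Put $c_l=(-1)^l\sin\frac{(l+1)\pi}{r+2}$ and $f(a)=\sum_{l=0}^rc_la_l$. Then $c_{-1}=c_{r+1}=0$ and $c_{l-1}+c_{l+1}=-2c_l\cos\frac\pi{r+2}$. The digits are independent and centered under $\rho$, so
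$$(Pf)(a)=\alpha v\sum_{l=0}^r(c_{l-1}+c_{l+1})a_l+O(1/d)=-\sqrt{\kappa/d}\,f(a)+O(1/d),\tag{9}$$
where $\kappa=4v\cos^2\frac\pi{r+2}$. As $P$ is self-adjoint in $L^2(\eta)$, it has an eigenvalue within $O(1/d)$ of $-\sqrt{\kappa/d}$. Lemma 1 lets us take $v$ close to one and $\max\rho$ small. This proves Theorem 3. ∎

**Sixteen classes.** The uniform law on $\{\pm b\}$ is admissible whenever $0<b<\Phi^{-1}(3/4)$. To see this, take
$$F_{b,-b}(x)=\frac{\min\{\varphi(x-b),\varphi(x+b)\}}{8\Phi(-b)},\qquad F_{ss}(x)=\tfrac12\varphi(x-s)-F_{b,-b}(x).$$
With $b=0.674$ and $r=3$, the construction has 16 labels, needs girth nine, and gives $\kappa>1.18$.

## C Proofs of the Corollaries

**Proof of Corollary 1.** The lower bound is trivial for $g\le4$. Otherwise apply Theorem 3 with $r=\lceil g/2\rceil-2$.

For the upper bounds, choose a prime $q\equiv1\pmod4$ with $q+3\le d$ and $q=(1-o(1))d$. We use two classical families of connected $(q+1)$-regular graphs.

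- For $m\in\{2,3,4,6\}$, there is a generalized $m$-gon of order $(q,q)$. Its incidence graph has girth $2m$, and its eigenvalues other than $\pm(q+1)$ are $2\sqrt q\cos(j\pi/m)$ for $1\le j<m$ [20].
- There are graphs of arbitrarily large girth whose eigenvalues other than $\pm(q+1)$ have modulus at most $2\sqrt q$ [21].

Theorem 2 bounds the gain by $4\cos^2(\pi/m)+o(1)$ on the first family and by $4+o(1)$ on the second. ∎

The upper bounds do not depend on our exclusion of the eigenvalue $-1$. Attaching a long odd cycle at one node rules out that eigenvalue and makes all $\eta_i$ equal. Any pattern realized by the enlarged graph is then realized by the original one.

**Proof of Corollary 2.** For $r\ge2$ we can choose $v$ so that $\kappa>1$ in (9). Let $\mu$ be a nonzero multiple of $f$ whose variance $\sigma^2$ under $\rho$ is less than $\kappa-1$. Given $y_i=a$, the neighbors' features are i.i.d. By (9) and the central limit theorem,
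$$-\sqrt{d/\kappa}\;\mathbf h_i\ \Rightarrow\ N\big(\mu(a),(1+\sigma^2)/\kappa\big),$$
and the limiting variance is below one.

For Gaussian noise of variance $u$, the optimal accuracy is $\int\max_a\rho(a)\varphi_u(x-\mu(a))\,dx$. It is strictly decreasing in $u$. Indeed, no single class attains the maximum everywhere, so convolving the maximum with a Gaussian gives strictly more than the maximum of the convolutions. The optimal decision regions are intervals, so weak convergence shows that $\mathbf h_i$ attains the value at $u=(1+\sigma^2)/\kappa$ in the limit. The best accuracy from $x_i$ tends to the smaller value at $u=1$. ∎

## D Proof of Theorem 4

As before, attach trees to make the graph $d$-regular. Let $\Pi_m$ be the product law on $\{\pm1\}^d$ with coordinate mean $m$, and put $\tau=2\lambda/(1-2|\lambda|)$. The likelihood ratio of $\Pi_\tau$ and $\Pi_{-\tau}$ is monotone in the coordinate sum. By the central limit theorem, $\min(\Pi_\tau,\Pi_{-\tau})$ has total mass at least $2\Phi(-1.14)-o(1)>1/4$. Scale it down to a measure $\nu$ of mass $1/4$. This measure is invariant under permutations and under a global sign change.

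For $s=\pm1$, let $L_s$ be the channel that independently replaces each coordinate $z$ by a sign of mean $(1-2|\lambda|)z-2\lambda s$. Then $L_s\Pi_{s\tau}=\Pi_0$, and so $\nu_s:=L_s\nu\le\Pi_0$.

Each node draws an independent uniform sign $z_i$. It sets $y_i=-z_i$ with probability $\nu_{z_i}(z_{\mathcal N(i)})/\Pi_0(z_{\mathcal N(i)})$, and otherwise sets $y_i=z_i$.

Under $\nu_s$, a given coordinate equals $t$ with mass $(1-2\lambda st)/8$. Given $z_i=s$ and $z_j=t$ for a neighbor $j$, node $i$ thus flips with probability $(1-2\lambda st)/4$. Hence
$$\mathbb E[y_i\mid z_i,z_j]=z_i/2+\lambda z_j.$$

Now condition on $z_i=s$, on $z_{\mathcal N(i)}$ and on $y_i$. By the girth assumption, the sets $\mathcal N(j)\setminus\{i\}$, $j\in\mathcal N(i)$, are disjoint from each other and from $\mathcal N(i)$. The labels $y_j$ are therefore independent, with means $z_j/2+\lambda s$. Call this channel $M_s$.

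We have $M_s\Pi_0=\Pi_{\lambda s}$. Moreover, $M_sL_s$ sends each coordinate $z$ to a sign of mean $(1-2|\lambda|)z/2$, whatever $s$ is. Thus $M_s\nu_s=M_{-s}\nu_{-s}$, and
$$\mathbb P(y_i=s,\ y_{\mathcal N(i)}\in\cdot)=\tfrac12\big[M_s(\Pi_0-\nu_s)+M_{-s}\nu_{-s}\big]=\tfrac12\Pi_{\lambda s}.$$
This is Definition 1 for the required pattern. ∎

## E Limitations

We treat Assumption (4) as an exact statement about the law of the labels on a fixed graph. Our obstructions do not contradict block-model analyses, which also average over the edges. Nor do they say that GCNs fail on graphs with triangles.

Theorem 3 uses a shared seed, so its guarantee concerns the law of the labeling, not the empirical neighborhood statistics of a single draw. Its pattern is designed, its gain refers to one feature direction, and we have not made $d_0$ explicit.

Two questions remain open. We do not know whether the lower bound in Corollary 1 is exact for $g=9,10$ or for fixed $g\ge13$. We also do not know whether two classes suffice to guarantee a gain above a fixed constant greater than one at large girth and degree.
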